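# The Noise Is a Finite Heat Bath: Sharp Limits on the Path Weights of Diffusion Samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion samplers for materials obtain free energies and ensemble averages from a ratio of backward and forward path probabilities. These weights degenerate at low temperature, and it has been unclear how much of this better training could repair. Here we determine the best weights that any drifts can produce in the setting of ATLAS: a uniform prior on a $D$-dimensional torus, and $K$ Gaussian steps with the same variance in both directions. The $DK$ noise variables act as a finite heat bath, which must absorb the entropy $S$ separating the target from the ideal gas. The effective sample fraction is therefore at most about $\exp(-2S^2/DK)$, for every network and noise schedule. A matching construction gives the optimal variational gap, the exponent of the required sample size, and the optimal limiting law of the weights. It also shows that a variationally optimal sampler generates the Boltzmann ensemble of an explicit higher temperature. For exact drifts and multi-well targets, the deterministic interpolant of ATLAS has a discretization cost of order $\beta^{1/2}$ at inverse temperature $\beta$. Gaussian bridge noise lowers this to the optimal order $\log^2\beta$, and rescaling the backward variance then makes it bounded.

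## Introduction

Free energies are among the most useful outputs of a neural sampler. For diffusion models they are usually computed by weighting whole trajectories, an approach that descends from the Jarzynski equality and annealed importance sampling [1,2] and is now standard for learned dynamics [3–5]. The resulting estimate of the partition function is unbiased for any model and any step size. Its practical value depends on the spread of the weights.

However, that spread can be large. In ATLAS, a sampler for amorphous materials, Cheng et al. [6] report that the weights collapse in the glass, and they use them to anchor the free energy only at high temperature. They also temper the weights during training, and argue that the resulting bias disappears because the weights concentrate as the model improves. This raises a question: **how good can the weights become if training is perfect and the network is unrestricted?**

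Earlier work treats particular dynamics. Finite time steps are known to perform extra work [7], and step counts sufficient for annealed estimators have been derived [8]. It is also known that the best backward variance differs from the forward one [9], that learning the variances helps few-step samplers [10], and that an analytic reference process stabilizes the weights [11]. These results do not say what is possible over all drifts. Two other ideas are closer to our argument. Volume-preserving flows have limited expressive power [12], and Landauer's bound becomes stronger when the reservoir has a finite heat capacity [13,14]. Our bound on the mean log weight is the counterpart of that finite-reservoir inequality, with the integrator's noise as the reservoir.

In this work, we answer the question for arbitrary continuous potentials. We prove bounds that hold at every system size and show that Markov drifts attain them in large systems. We then analyze the exact drifts of ATLAS and identify two simple changes that improve its weights.

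## Results

### Overview of the heat-bath picture

Let $p=e^{-\beta U}/Z$ on the unit torus $\mathbb T^D$. For a density $q$ write $S(q)=\int q\log q$, so that $S=S(p)$ is minus the excess entropy in units of $k_{\rm B}$. A *sampler* consists of $K$ forward and $K$ backward wrapped Gaussian steps with matched variances and arbitrary means (Methods). It produces a configuration with law $q$ and a weight $w$ with $\mathbb Ew=Z$. We measure its quality by

$$
G=\log Z-\mathbb E\log w,\qquad \mathrm{ESS}=\frac{(\mathbb Ew)^2}{\mathbb Ew^2}.
$$

A trajectory is determined by its starting point and its $n=DK$ forward residuals. It is equally determined by its endpoint and its $n$ backward residuals. The change between these descriptions preserves volume, so entropy removed from the configuration must appear in the backward residuals. Their heat capacity is at most $n/2$, and they warm up. The weight nevertheless scores them at the original variance. The cost is governed by

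$$
J(y)=\frac n2\left(e^{2y/n}-1\right)-y,\qquad J(y)\approx \frac{y^2}{n}\quad\text{for } |y|\ll n. \tag{1}
$$

### Limits that hold for every network

Every sampler satisfies

$$
G\ge \mathrm{KL}(q\|p)+J(S(q)),\qquad
\mathrm{ESS}\le\exp\left[-\frac{2S^2}{n}\Big(1-\frac{12S}{n}\Big)\right] \tag{2}
$$

(Supplementary Information, Propositions 2 and 3). These bounds apply even when $q=p$. Since $S$ is extensive, a fixed ESS requires a number of steps at least proportional to the number of atoms.

The proof also gives a remedy. Multiply every backward variance by $e^{2S(q)/n}$, in the sense made precise in Methods. The estimator stays unbiased, and its mean log weight rises by at least $J(S(q))$. This holds for any existing model and requires no additional network or energy evaluations.

### The limits are attained, at a shifted temperature

Define $\beta_*$ and $G_*$ by

$$
\beta_*\,e^{2S(p_*)/n}=\beta,\qquad p_*\propto e^{-\beta_*U},\qquad G_*=\mathrm{KL}(p_*\|p)+J(S(p_*)). \tag{3}
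$$

Thus $1/\beta_*$ is the temperature at which the system and the warmed bath are in equilibrium. When the entropy and heat capacity are extensive, Proposition 5 gives

$$
\inf_{\text{samplers}}G=G_*+O(1/K). \tag{4}
$$

The error refers to the whole system and is uniform in its size. Moreover, any sampler within $\epsilon$ of the infimum has $\mathrm{KL}(q\|p_*)\le\epsilon+O(1/K)$. For $1\ll K\ll\sqrt D$, a variationally optimal sampler is therefore asymptotically exact at inverse temperature $\beta_*$ and asymptotically singular to its target.

The cost of estimating $Z$ is also determined (Proposition 6). For $K\ll D$, the number of trajectories needed by the best sampler is

$$
M=\exp\big[(1+o(1))\,J(-S)\big]. \tag{5}
$$

For $K$ proportional to $D$, the optimal limiting law of $w/Z$ is log-normal with log-variance $2S^2/DK$. It is optimal for all convex measures of weight dispersion simultaneously.

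### Exact drifts and the role of bridge noise

ATLAS is trained toward the velocity $b$ and score of an interpolant. With these exact fields, Proposition 7 gives

$$
\lim_{K\to\infty}KG=\mathcal A=\int_0^1\mathbb E\,\|\operatorname{sym}\nabla b(x_t,t)\|_F^2\,dt,\qquad
\lim_{K\to\infty}K\log\frac1{\mathrm{ESS}}=2\mathcal A. \tag{6}
$$

The noise schedule $\sigma(t)$ drops out. To leading order, the error in each step's log weight is that of Hutchinson's trace estimator [15] for $\operatorname{div}b$. For $m$ independent copies of a system, $G$ and $\log\mathrm{ESS}$ are additive, so (6) fixes the number of steps per copy as $m\to\infty$.

Now let $U$ have at least two global minima, all nondegenerate. Optimizing the interpolation schedule $\alpha$ gives the following behavior as $\beta\to\infty$ (Proposition 8).

| Bridge width | Backward variance | Smallest $\mathcal A$ |
|---|---|---|
| $\gamma\equiv0$, as used in ATLAS | matched or rescaled | of order $\beta^{1/2}$ |
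| $\gamma=1-\alpha$ | matched | $(1+o(1))\,S^2/D\sim\tfrac D4\log^2\beta$ |
| $\gamma=1-\alpha$ | rescaled | $O(1)$ |

With $\gamma\equiv0$, each well is spread over a cube with sharp faces. Where one cube's face passes through another cube, the velocity changes by order one across a layer of width $\beta^{-1/2}$. Bridge noise removes these layers, and the resulting interpolant attains the universal bound (2) to leading order.

### Consequences for the metallic-glass models

The metallic-glass models of [6] have 128 atoms and $K=100$, so $n=38{,}400$. Their excess entropy is not reported. As an illustration we take $4k_{\rm B}$ per atom, a magnitude typical of simple liquids near freezing [16], so that $S=512$.

Then (2) gives $\mathrm{ESS}<1.1\times10^{-5}$ for every network. The training threshold of $0.8$ would require more than 6,000 steps. At 100 steps it is already out of reach once $S\ge67$, or about $0.53k_{\rm B}$ per atom. For such targets, in the large-batch limit, training cannot switch off the tempering. On the other hand, for a model with $S(q)=512$, increasing the backward variance by 2.7% gains at least 6.8 nats.

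## Discussion

We have shown that the best attainable path weights are determined by the thermodynamics of the target and the number of noise variables. The uniform prior matters here. In Euclidean space one can adjust the width of a Gaussian prior to match the target's entropy. In a periodic cell with a uniform prior, the entropy difference is a property of the material. The bounds do not conflict with the Kob–Andersen free energies of [6], whose final estimator avoids path weights at low temperature.

The results have several limitations. First, the general optimal drifts are intricate and use very small noise, and we do not claim that a local network can learn them. Second, our ESS is the large-batch quantity, and a finite batch may display a higher value. Finally, the low-temperature comparison takes $K\to\infty$ before $\beta\to\infty$ and assumes isolated minima, which excludes the translation modes of a particle system. The bounds (2) have no such restriction.

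Both proposed changes are compatible with training from forces alone. We have not tested them numerically, and measuring their effect on trained models is a natural next step.

## Methods

### Samplers and path weights

The potential $U$ is continuous. As in the proofs of [6], we work on the full torus without removing the center of mass. Let $\varphi_k$ be the wrapped Gaussian density with covariance $\tau_k^2I$, where $\tau_k>0$ and $0\le k<K$. Given measurable maps $\mu_k,\nu_k:\mathbb T^D\to\mathbb T^D$, set

$$
Q=\prod_k\varphi_k\big(x_{k+1}-\mu_k(x_k)\big),\qquad
P=p(x_K)\prod_k\varphi_k\big(x_k-\nu_k(x_{k+1})\big),\qquad w=Z\,\frac PQ .
$$

Both $Q$ and $P$ are probability densities on $\mathbb T^{D(K+1)}$. Expectations of weights are taken under $Q$, so $G=\mathrm{KL}(Q\|P)$. The law of $x_K$ under $Q$ is $q$, and $\widehat Z$ is the mean of $M$ independent weights.

### Rescaled backward kernels

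For $\lambda>0$, define $P_\lambda$ by replacing each $\varphi_k$ in $P$ with $\varphi_k^\lambda/\int\varphi_k^\lambda$, and let $w_\lambda=ZP_\lambda/Q$. Then $\mathbb Ew_\lambda=Z$. Up to wrapping corrections, this divides the backward variances by $\lambda$. The function $\mathbb E\log w_\lambda$ is concave in $\lambda$ and can be estimated from the stored residuals of a pilot batch, so $S(q)$ need not be known in practice.

### Thermodynamic quantities

Let $p_{\beta'}\propto e^{-\beta'U}$. The heat capacity is

$$
C_V(\beta')=\beta'^2\operatorname{Var}_{p_{\beta'}}U=\frac{dS(p_{\beta'})}{d\log\beta'}.
$$

Since $S(p_{\beta'})$ is nondecreasing, (3) has a unique solution $\beta_*\le\beta$. Write $S_*=S(p_*)$, and let $\bar C$ be the maximum of $C_V$ on $[\beta_*,(1+2/n)\beta]$. A family with $D\to\infty$ is *extensive* if $S/D\to s_0\in(0,\infty)$ and $C_V$ is of order $D$ uniformly on this interval.

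### Interpolants and exact drifts

Let $\rho_t>0$ and $b$ be smooth on $[0,1]\times\mathbb T^D$, with $\partial_t\rho+\operatorname{div}(\rho b)=0$, $\rho_0=1$ and $\rho_1=p$. For smooth $\sigma(t)>0$, put $s=\nabla\log\rho$, $b_{\rm F}=b+\sigma^2s/2$ and $b_{\rm B}=b-\sigma^2s/2$. With $h=1/K$ and $t_k=kh$, the *exact-drift sampler* has

$$
\tau_k^2=\sigma(t_k)^2h,\qquad\mu_k(x)=x+hb_{\rm F}(x,t_k),\qquad\nu_k(x)=x-hb_{\rm B}(x,t_{k+1}).
$$

We allow its $k$th backward kernel to be rescaled with $\lambda_k=e^{-2h\omega(t_k)}$, for a smooth function $\omega$. Matched variances correspond to $\omega=0$.

As shown in [6], the wrapped interpolant adds independent noise to $x_1\sim p$. In the two cases considered here it has the form

$$
x=x_1+\theta\zeta\pmod 1,\qquad\theta=1-\alpha(t).
$$

For $\gamma\equiv0$, $\zeta=u$ is uniform on $\mathsf B=[-\frac12,\frac12]^D$. For $\gamma=1-\alpha$, $\zeta=u+z$ with $z$ an independent standard Gaussian. The latter width does not vanish at $t=0$, but the marginal there is still uniform. In both cases $b=\dot\theta\,v_\theta$, where $v_\theta(x)=\mathbb E[\zeta\mid x]$.

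## Supplementary Information

### S1. The wrapped Gaussian bath

Let $\xi_k\sim\varphi_k$ be independent, and define

$$
H=-\sum_k\int\varphi_k\log\varphi_k,\qquad Y=H+\sum_k\log\varphi_k(\xi_k),\qquad\Lambda(u)=\log\mathbb Ee^{uY}.
$$

Under $Q$, the forward residuals have the law of $(\xi_k)$. Under $P$, the backward residuals have that law and are independent of $x_K$. Hence, for all drifts,

$$
\log Q+H\overset d=Y\ \text{ under }Q,\qquad\log P+H\overset d=\log p(x)+Y\ \text{ under }P, \tag{S1}
$$

where $x\sim p$ is independent of $Y$. This remains true, as do Propositions 2 and 3, if $\mu_k$ depends on $x_{0:k}$ and $\nu_k$ on $x_{k+1:K}$.

**Proposition 1 (Wrapping cannot enlarge the bath).** *The variable $Y$ is a sum of $n$ independent centered variables $Y_i$. With $V=(1-z^2)/2$ and $z\sim\mathcal N(0,1)$, each satisfies $\mathbb Eg(Y_i)\le\mathbb Eg(V)$ for all convex $g$. Consequently $\operatorname{Var}Y\le n/2$, and*

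$$
\Lambda(u)\le\tfrac n2\big[u-\log(1+u)\big]\quad(u>-1),\qquad\Lambda''(u)\le\tfrac n2e^{u/2}\quad(u\ge0).
$$

*Proof.* The kernels factorize over coordinates. Let $\phi$ be the one-dimensional Gaussian density of variance $\tau^2$ and $\varphi$ its wrapping. By the Jacobi triple product, $\varphi$ is even and decreases on $[0,\frac12]$. The ratio $\varphi/\phi=\sum_{m\in\mathbb Z}e^{-m^2/2\tau^2}\cosh(mx/\tau^2)$ increases for $x\ge0$. Therefore

$$
0\le-\varphi'(x)/\varphi(x)\le x/\tau^2\qquad(0\le x\le\tfrac12). \tag{S2}
$$

For $x\ge0$, define $y(x)\in[0,\frac12)$ by $\int_0^{y}\varphi=\int_0^x\phi$. Since $\varphi\ge\phi$, we have $y\le x$ and $y'=\phi(x)/\varphi(y)\le1$. By (S2), the derivative of $-\log\varphi(y(x))$ lies in $[0,x/\tau^2]$.

Taking $x=\tau|z|$ shows that $Y_i\overset d=\psi(V)$, where $\psi$ is bounded, nondecreasing and 1-Lipschitz. For convex $g$,

$$
\mathbb E[g(V)-g(\psi(V))]\ge\mathbb E\big[g'(\psi(V))\,(V-\psi(V))\big]\ge0,
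$$

because both factors are nondecreasing in $V$ and the second has mean zero.

The choices $g(y)=y^2$ and $g(y)=e^{uy}$ give the first two consequences. The choice $g(y)=(y-\frac12)_+$ gives $Y_i\le\frac12$. For $u\ge0$, the contribution of $Y_i$ to $\Lambda''(u)$ is then at most $\mathbb E[Y_i^2e^{uY_i}]/\mathbb Ee^{uY_i}\le e^{u/2}/2$. ∎

### S2. The variational gap

**Proposition 2 (Gap and guaranteed gain).** *For every sampler, with $\lambda=e^{-2S(q)/n}$,*

$$
G-\mathrm{KL}(q\|p)\ \ge\ \mathbb E\log w_\lambda-\mathbb E\log w\ \ge\ J(S(q)).
$$

*Proof.* The first inequality says $\mathrm{KL}(Q\|P_\lambda)\ge\mathrm{KL}(q\|p)$, which is data processing.

Define the heat $A=-H-\mathbb E\sum_k\log\varphi_k(x_k-\nu_k(x_{k+1}))$. Since $\mathbb E\log Q=-H$, we have $G-\mathrm{KL}(q\|p)=A-S(q)$. Also $\log\prod_k\int\varphi_k^\lambda=\Lambda(\lambda-1)-(\lambda-1)H$. Proposition 1 therefore gives

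$$
\mathbb E\log(w_\lambda/w)=(1-\lambda)A-\Lambda(\lambda-1)\ge(1-\lambda)\big(A+\tfrac n2\big)-S(q). \tag{S3}
$$

Combining this with the first inequality yields $A\ge(1-\lambda)(A+n/2)$, that is, $A+n/2\ge n/(2\lambda)$. Substitution in (S3) gives the second inequality. ∎

### S3. Effective and required sample sizes

**Proposition 3 (Weight dispersion).** *Every sampler satisfies, for $0\le y\le S$,*

$$
\mathrm{ESS}\le\exp\Big[-\frac{2y^2}n\Big(1-\frac{12y}n\Big)\Big].
$$

*For $0\le y<S$, it also satisfies*

$$
\Pr\big(\widehat Z\ge Z/2\big)\le3\sqrt{Me^{-J(-y)}}+\frac{2C_V(\beta)+n}{(S-y)^2}.
$$

*Proof.* For the first bound put $u=2y/n$. We may assume $u\le1/6$, since otherwise the bound is trivial. With $u'=2u/(1-u)$, Hölder's inequality gives

$$
\int P^{1+u}\le\Big(\int P^2/Q\Big)^{(1+u)/2}\Big(\int Q^{1+u'}\Big)^{(1-u)/2}.
$$

Insert (S1) and use $\log\int p^{1+u}\ge uS\ge uy$. The terms containing $H$ cancel, leaving

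$$
\frac{1+u}2\log\frac1{\mathrm{ESS}}\ge uy-\Big[\frac{1-u}2\Lambda(u')-\Lambda(u)\Big].
$$

Since $\Lambda(0)=0$ and $u=\frac{1-u}2u'$, the bracket is at most $\frac18(1-u^2)u'^2\max_{[0,u']}\Lambda''$. Proposition 1 now gives

$$
\log\frac1{\mathrm{ESS}}\ge\frac{2y^2}n\Big[\frac2{1+u}-\frac{e^{u/(1-u)}}{1-u}\Big].
$$

The first term in brackets is at least $2-2u$. The second is convex, equals $1$ at $u=0$ and is below $3/2$ at $u=1/6$, so it is at most $1+3u$. The bracket is thus at least $1-5u\ge1-6u$.

For the second bound we use the truncation method of Chatterjee and Diaconis [17]. Put $L=\log(P/Q)$ and $j=J(-y)$. Chernoff's bound with parameter $e^{2y/n}-1$ and Proposition 1 give $\Pr(Y\ge y-j)\le e^{-j}$.

Let $m\le j$. If $L\le m$ and $\log P+H\ge y$, then $\log Q+H\ge y-j$. By (S1), a change of measure and Chebyshev's inequality,

$$
P(L\le m)\le e^{m-j}+\frac{C_V(\beta)+n/2}{(S-y)^2}.
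$$

The probability that one of the $M$ trajectories has $L>m$ is at most $Me^{-m}$. Markov's inequality for the remaining weights gives $\Pr(\widehat Z\ge Z/2)\le Me^{-m}+2P(L\le m)$. If $M\le e^j$, choose $e^m=\sqrt{Me^j}$. Otherwise the claim is trivial. ∎

### S4. Construction of optimal samplers

**Proposition 4 (Attainable weights).** *Fix $D$, $K$, $\lambda>0$ and a continuous positive density $r$. There are samplers with smooth drifts for which $\log(w_\lambda/Z)$ converges in law, together with its mean, to*

$$
\log p(x)+\tfrac n2\log\lambda-\big(\lambda\,r(x)^{2/n}-1\big)\Gamma, \tag{S4}
$$

*where $x\sim r$ and $\Gamma\sim\mathrm{Gamma}(n/2,1)$ are independent.*

*Proof.* We cut the torus into small cubes and rescale each one by the same factor at every step.

Partition the torus into congruent cubes $B_i$. Put $\pi_i=\int_{B_i}r$ and $r_i=\pi_i/|B_i|$. Fix $\epsilon>0$ and let $\chi_i=((1+\epsilon)r_i)^{1/n}$. Separately, tile the torus by half-open cubes of side $\ell$. Assign a class $i$ to each, so that the total volume of class $i$ tends to $\pi_i$ as $\ell\to0$.

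At stage $k$, give the cubes of class $i$ side $\ell\chi_i^{-k}$. Their total volume tends to

$$
V_{ik}=(1+\epsilon)^{-k/K}\,\pi_i^{1-k/K}\,|B_i|^{k/K}.
$$

By Hölder's inequality, $\sum_iV_{ik}<1$ for $k\ge1$. For $1\le k<K$, choose disjoint slabs with volumes greater than $V_{ik}$. For $k=K$ use $B_i$, whose volume exceeds $V_{iK}$. When $\ell$ is small, the cubes fit on grids in the interiors of these regions, with disjoint closures.

Each initial cube now has an itinerary $C_0,\dots,C_K$. Let $F_k:C_k\to C_{k+1}$ be the map that translates and scales by $1/\chi_i$. Set $\mu_0=F_0$ on $C_0$. For $k\ge1$, choose disjoint neighborhoods of the stage-$k$ cubes. On them define $\nu_{k-1}=F_{k-1}^{-1}$ and, if $k<K$, $\mu_k=F_k$, using the same affine formulas. Use the identity elsewhere, and take every $\tau_k=\tau$.

Write $x_{k+1}=\mu_k(x_k)+\tau z_k$. There is a constant $c>0$, independent of $\tau$, such that on the event $\max_k|\tau z_k|\le c$ the trajectory stays in the neighborhoods of its itinerary. On this event,

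$$
x_k-\nu_k(x_{k+1})=-\chi_i\tau z_k .
$$

After reducing $c$, wrapping corrections vanish uniformly on this event as $\tau\to0$, and

$$
\log(w_\lambda/Z)=\log p(x_K)+\tfrac n2\log\lambda-(\lambda\chi_i^2-1)\tfrac12\sum_k|z_k|^2+o(1).
$$

The complement has probability exponentially small in $\tau^{-2}$, while $|\log w_\lambda|=O(\tau^{-2})$ everywhere. It affects neither the limiting law nor the mean.

The class $i$ is independent of the $z_k$. Let $\tau\to0$, then $\ell\to0$, then $\epsilon\to0$, and finally refine the partition $(B_i)$. Uniform continuity of $r$ and $\log p$ gives (S4) along a diagonal sequence.

At fixed $\tau$, all kernels are continuous and bounded above and away from zero. Approximating the displacement fields almost everywhere by smooth ones therefore changes the law and mean arbitrarily little. ∎

### S5. The optimal gap and temperature

**Proposition 5 (Optimal gap).** *Let $\delta=\frac n2(e^{2\bar C/n^2}-1)$.*

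1. *Every sampler has $G\ge G_*+\frac\beta{\beta_*}\mathrm{KL}(q\|p_*)$.*
2. *We have $\inf G\le G_*+\frac\beta{\beta_*}\delta$. Hence $G\le\inf G+\epsilon$ implies $\mathrm{KL}(q\|p_*)\le\delta+\epsilon$.*
3. *For $\lambda=e^{-2S/n}$, the infimum of $\log Z-\mathbb E\log w_\lambda$ is at most $\delta$.*
4. *In an extensive family, $\delta=O(1/K)$ and $\beta/\beta_*=O(1)$. If also $1\ll K\ll\sqrt D$ and $G-\inf G\to0$, then $\mathrm{TV}(q,p_*)\to0$ and $\mathrm{TV}(q,p)\to1$.*

*Proof.* Proposition 2 can be written as

$$
G\ge\beta\,\mathbb E_qU+\log Z+\tfrac n2\big(e^{2S(q)/n}-1\big).
$$

Replace the last term by its tangent at $S_*$, whose slope is $\beta/\beta_*$. Part 1 then follows from $\mathrm{KL}(q\|p_*)=S(q)-S_*+\beta_*(\mathbb E_qU-\mathbb E_{p_*}U)$.

Proposition 4 with $r=p_*$ and $\lambda=1$ gives

$$
\inf G\le G_*+\frac\beta{\beta_*}\cdot\frac n2\Big(\mathbb E_{p_*}e^{2(\log p_*-S_*)/n}-1\Big).
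$$

On $[0,2/n]$, the cumulant generating function of $\log p_*$ has second derivative $C_V((1+u)\beta_*)/(1+u)^2\le\bar C$. The expectation is therefore at most $e^{2\bar C/n^2}$, proving part 2.

With $r=p$ and $\lambda=e^{-2S/n}$, the limiting gap in Proposition 4 is $\frac n2(\mathbb E_pe^{2(\log p-S)/n}-1)$. The same estimate proves part 3.

The first claims of part 4 follow from $\bar C=O(D)$ and $S_*\le S=O(D)$. Pinsker's inequality then gives $\mathrm{TV}(q,p_*)\to0$. Since $S-S_*\le\bar C\log(\beta/\beta_*)=2\bar CS_*/n$, the entropy $S_*$ is of order $D$, and $\log(\beta/\beta_*)$ is of order $1/K$. The means of $\beta U$ under $p_*$ and $p$ thus differ by order $D/K\gg\sqrt D$. Its variance under each is $O(D)$, so Chebyshev's inequality gives $\mathrm{TV}(p_*,p)\to1$. ∎

### S6. Large systems

**Proposition 6 (Sharp thresholds).** *Consider an extensive family.*

1. *Let $K=o(D)$ and $\epsilon>0$. If $M\le e^{(1-\epsilon)J(-S)}$, then for every choice of samplers $\widehat Z<Z/2$ with probability tending to one. If $M\ge e^{(1+\epsilon)J(-S)}$, then for some choice $\widehat Z/Z\to1$ in probability.*
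2. *Let $K/D\to c\in(0,\infty)$. Put $a^2=2s_0^2/c$ with $a>0$, and $W=e^{az-a^2/2}$ with $z\sim\mathcal N(0,1)$. Every choice of samplers satisfies $\liminf\mathbb Eg(w/Z)\ge\mathbb Eg(W)$ for all convex $g:(0,\infty)\to\mathbb R$. For some choice, $w/Z\to W$ in law.*

*Proof.* Under $p$ we have $\log p=S+O_P(\sqrt D)$. By Proposition 4, the law of

$$
W_D=p(x)\exp\big[-(p(x)^{2/n}-1)\Gamma\big],\qquad x\sim p,
$$

can be approximated arbitrarily well for each $D$. It suffices to prove the attainability claims for $W_D$, which has mean one.

*Part 1.* Put $j(y)=J(-y)$. Since $S/n$ is bounded, $j(S)$ is of order $S^2/n$ and tends to infinity. Also $0\le j'(y)\le2y/n$ for $y\ge0$, so $y\sim S$ implies $j(y)\sim j(S)$. The negative claim follows from Proposition 3 with $\sqrt n\ll S-y\ll S$.

Under the law tilted by $W_D$, the variables $x\sim p$ and $\Gamma'=p(x)^{2/n}\Gamma\sim\mathrm{Gamma}(n/2,1)$ are independent. Under this law,

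$$
\log W_D=j(\log p)-j'(\log p)\,(\Gamma'-n/2)=(1+o_P(1))\,j(S).
$$

Thus the part of $W_D$ above $e^{(1+\epsilon/2)j(S)}$ has mean $o(1)$. The remaining part has mean $1-o(1)$ and variance $o(M)$. The sample mean converges to one.

*Part 2.* The central limit theorem gives

$$
\log W_D=-J(\log p)-(p^{2/n}-1)(\Gamma-n/2)\ \Rightarrow\ \mathcal N(-a^2/2,a^2).
$$

For the lower bound, pass to a subsequence on which $2\operatorname{Var}Y/n\to v^2\le1$. The $Y_i$ have uniformly bounded fourth moments by Proposition 1, so $Y/\sqrt{n/2}\Rightarrow\mathcal N(0,v^2)$. With an independent standard Gaussian $z'$, define

$$
X=\frac{\log P+H}{\sqrt{n/2}}+\sqrt{1-v^2}\,z' .
$$

By (S1), $X\Rightarrow\mathcal N(a,1)$ under $P$. Under $Q$, Markov's inequality gives $\log P\le\log Q+n^{1/4}$ with probability tending to one. Hence $\limsup Q(X>y)\le\Pr(z>y)$ for every $y$. For $t=e^{ay-a^2/2}$,

$$
\liminf\mathbb E(w/Z-t)_+\ge\liminf\big[P(X>y)-tQ(X>y)\big]\ge\mathbb E(W-t)_+ .
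$$

Both $w/Z$ and $W$ have mean one, so the same holds for $(t-\cdot)_+$. Every convex function is an affine function plus a nonnegative mixture of these two types. Fatou's lemma completes the proof. ∎

### S7. Exact drifts

**Proposition 7 (Strain action).** *For the exact-drift sampler, as $K\to\infty$, we have $KG\to\mathcal A$ and $K\log(1/\mathrm{ESS})\to2\mathcal A$, where*

$$
\mathcal A=\int_0^1\!\!\int\|\Sigma\|_F^2\,\rho_t\,dx\,dt,\qquad\Sigma=\tfrac12(\nabla b+\nabla b^{\mathsf T})+\omega I .
$$

*Proof.* At step $k$ write $\tau=\tau_k$, $x=x_k$ and $x'=x+hb_{\rm F}(x,t_k)+\tau z$. Let $l_k$ be $\log\rho_{t_{k+1}}(x')-\log\rho_{t_k}(x)$ plus the log ratio of the backward and forward kernels. Then $L=\log(w/Z)=\sum_kl_k$. The backward residual is $-\tau\bar z$, where

$$
\bar z=z+\frac h\tau\big[b_{\rm F}(x,t_k)-b_{\rm B}(x',t_{k+1})\big].
$$

By (S2), $|\nabla\log\varphi_k|=O(1/h)$. Since $\tau(\bar z-z)$ and $\lambda_k-1$ are $O(h)$, the $l_k$ are uniformly bounded.

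The event $|z|>h^{-1/4}$ has probability smaller than any power of $h$. Off this event, wrapping corrections are exponentially small in $1/h$. Taylor's formula and the continuity equation give the following, with errors bounded by $h^{3/2}$ times a polynomial in $|z|$:

$$
\begin{aligned}
\bar z&\simeq z+\tau s-h\nabla b_{\rm B}z,\\
\tfrac12\big(|z|^2-\lambda_k|\bar z|^2+D\log\lambda_k\big)&\simeq-\tau s\cdot z-\tfrac{\tau^2}2|s|^2+hz^{\mathsf T}\nabla b_{\rm B}z+h\omega(|z|^2-D),\\
\log\rho_{t_{k+1}}(x')-\log\rho_{t_k}(x)&\simeq\tau s\cdot z+\tfrac{\tau^2}2\big(|s|^2+z^{\mathsf T}\nabla s\,z\big)-h\operatorname{div}b .
\end{aligned}
$$

Because $h\nabla b_{\rm B}=h\nabla b-\frac{\tau^2}2\nabla s$, all score terms cancel, and

$$
l_k\simeq h\,(z^{\mathsf T}\Sigma z-\operatorname{tr}\Sigma).
$$

The unwrapped expression for $l_k$ is smooth in $(\sqrt h,z)$ and invariant under changing both signs. Its coefficient of $h^{3/2}$ is therefore odd in $z$ and has mean zero. Conditionally on the past,

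$$
\mathbb El_k=O(h^2),\qquad\mathbb El_k^2=2h^2\|\Sigma\|_F^2+O(h^{5/2}),\qquad\mathbb El_k^6=O(h^6).
$$

The Euler scheme converges weakly to the diffusion with marginals $\rho_t$, so $\mathbb EL^2=2h\mathcal A+o(h)$. Burkholder's inequality gives $\mathbb EL^6=O(h^3)$. The conditional mean of $e^{\pm4l_k}$ is $1+O(h^2)$, so $\mathbb Ee^{4|L|}=O(1)$. Hence $\mathbb E|L|^3e^{2|L|}=O(h^{3/2})$.

Finally, $\mathbb Ee^L=1$ implies $G=\mathbb E(e^L-1-L)$ and $1/\mathrm{ESS}-1=\mathbb E(e^L-1)^2$. Expanding both to second order proves the claim. ∎

### S8. Low temperature

**Proposition 8 (Cost of the deterministic interpolant).** *Fix a smooth $U$ whose global minima are nondegenerate, and let $\beta\to\infty$. Infima are over smooth increasing schedules $\alpha$.*

1. *If $\gamma\equiv0$ and there are at least two global minima, then $\inf\mathcal A$ is of order $\beta^{1/2}$. This holds both for $\omega=0$ and after optimizing $\omega$.*
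2. *If $\gamma=1-\alpha$, then $\inf\mathcal A=(S/\sqrt D+O(1))^2$ for $\omega=0$, and $\inf\mathcal A=O(1)$ after optimizing $\omega$.*

*Proof.* Put $\varepsilon=\beta^{-1/2}$. Let $\mathcal M\subset\mathbb R^D$ be the periodic set of global minima, and $d(\cdot)$ the distance to it. By Laplace's method:

- $p$ converges to a measure that charges every global minimum;
- $d/\varepsilon$ and $\varepsilon|\nabla\log p|$ are bounded in $L^4(p)$;
- $S=D\log(1/\varepsilon)+O(1)$.

Write $\rho^\theta(x)=\mathbb Ep(x-\theta\zeta)$, and let $\|\cdot\|$ be the Frobenius norm in $L^2(\rho^\theta)$. Setting $\omega=-\dot\theta\,\kappa(\theta)$, Cauchy–Schwarz and approximate parametrization by arc length give

$$
\inf_\alpha\mathcal A=\Big(\int_0^1\|\operatorname{sym}\nabla v_\theta-\kappa I\|\,d\theta\Big)^2. \tag{S5}
$$

Differentiating $v_\theta=\mathbb E[\zeta\,p(x-\theta\zeta)]/\rho^\theta$ gives, for both interpolants,

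$$
\nabla v_\theta=\operatorname{Cov}\big(\zeta,\nabla\log p(x_1)\mid x\big),\qquad\|\nabla v_\theta\|\le C/\varepsilon. \tag{S6}
$$

*Upper bound in part 1.* Let $f_j^\pm(x)$ be the integral of $p(x-\theta u)$ over the face $u_j=\pm\frac12$ of $\mathsf B$. Each is a probability density. Integrating by parts in $u_j$ in (S6) gives

$$
|\partial_jv_\theta|\le\frac C\theta\Big(1+\frac{f_j^++f_j^-}{\rho^\theta}\Big). \tag{S7}
$$

For $\theta\ge\varepsilon$, let $E\subset\mathsf B$ be the slab of thickness $\varepsilon/\theta$ next to the face. The fundamental theorem of calculus gives

$$
f_j^\pm(x)\le\theta\int_E\big[(\varepsilon^{-1}+|\partial_j\log p|)\,p\big](x-\theta u)\,du .
$$

Apply Cauchy–Schwarz, use $\int_Ep(x-\theta u)\,du\le\rho^\theta(x)$, and integrate in $x$. This gives $\int(f_j^\pm)^2/\rho^\theta\le C\theta/\varepsilon$, and hence $\|\nabla v_\theta\|^2\le C/(\theta\varepsilon)$. Using (S6) for $\theta<\varepsilon$, we find that (S5) is $O(1/\varepsilon)$ when $\kappa=0$.

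*Lower bound in part 1.* In $\mathbb R^D$ we have $v_\theta(x)=(x-m_\beta(x))/\theta$, where $m_\beta(x)$ is the center of mass of $p$ on $x+\theta\mathsf B$. Let $a,a'\in\mathcal M$ be distinct points at the smallest $\ell^\infty$ distance $\theta_0\le\frac12$. Fix $\theta\in(\theta_0,2\theta_0)$.

The union $O$ of the open cubes of side $\theta$ centered at $a$ and $a'$ is connected. The hyperplanes $x_j=y_j\pm\theta/2$, for $y\in\mathcal M$, cut it into finitely many cells. On each cell, $m_\beta$ converges to a constant. That constant is $a$ near $a$ and $a'$ near $a'$. Hence two cells that share a facet have constants differing by a vector $e\ne0$.

Choose a small closed disc $F\subset O$ in the relative interior of that facet, or a point if $D=1$. Choose a unit vector $\xi$ transverse to the facet with $\xi\cdot e\ne0$. Since $d/\varepsilon$ is tight under $p$, there is a fixed $R$ such that, for large $\beta$ and all $y\in F$,

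$$
\big|\xi\cdot\big[m_\beta(y+R\varepsilon\xi)-m_\beta(y-R\varepsilon\xi)\big]\big|\ge|\xi\cdot e|/2 .
$$

These segments lie in a compact subset of $O$, where $\rho^\theta$ is bounded below. By Cauchy–Schwarz, the integral of $(\xi^{\mathsf T}\nabla v_\theta\,\xi)^2$ along each segment is at least $c/\varepsilon$. Integrating over $F$ gives $\liminf\varepsilon\|\operatorname{sym}\nabla v_\theta\|^2>0$.

Subtracting $\kappa I$ lowers the squared norm by at most $(\int\rho^\theta\operatorname{div}v_\theta)^2/D$, which is $O(\theta^{-2})$ by (S7). Fatou's lemma on $(\theta_0,2\theta_0)$ shows that (S5) is at least $c/\varepsilon$, uniformly in $\kappa$.

*Part 2.* Lift $x$ to $\mathbb R^D$ and put $y=x-\theta\zeta$. Given $x$, the pair $(y,u)\in\mathbb R^D\times\mathsf B$ has density proportional to $p(y)\exp(-|x-y-\theta u|^2/2\theta^2)$. Differentiating $v_\theta=(x-\mathbb E[y\mid x])/\theta$ gives

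$$
\theta\nabla v_\theta=I+\theta^{-1}\operatorname{Cov}(y,z\mid x).
$$

Let $a(x)$ be a point of $\mathcal M$ nearest to $x$. We always have $|y-a(x)|\le d(y)+2\theta|\zeta|$. We have $|y-a(x)|=d(y)$ when $d(y)+\theta|\zeta|$ is below a fixed constant. Together these imply

$$
|y-a(x)|\le C\big(d(y)+\theta^2|\zeta|^2\big).
$$

Replacing $y$ by $y-a(x)$ does not change the conditional covariance. Hölder's inequality therefore gives $\|\nabla v_\theta-I/\theta\|\le C(\varepsilon/\theta^2+1)$.

Take $\kappa=1/(\theta+\varepsilon)$. Using the last bound for $\theta\ge\varepsilon$ and (S6) for $\theta<\varepsilon$, we obtain

$$
\int_0^1\|\nabla v_\theta-\kappa I\|\,d\theta=O(1).
$$

By (S5), this proves the claim for optimized $\omega$. For $\omega=0$, the triangle inequality shows that the integral in (S5) equals $\sqrt D\int_0^1\kappa\,d\theta+O(1)=S/\sqrt D+O(1)$. ∎
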